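# UNIQUENESS AND OPTIMAL POLICIES IN RISK PROBABILITY MINIMIZATION FOR RECURRENT DISCOUNTED PIECEWISE DETERMINISTIC MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

This paper concerns piecewise deterministic Markov decision processes (PDMDPs) in which one minimizes the probability that the total discounted reward is at most a given level. Transition and reward rates may be unbounded. Huo, Cui and Wen stated that non-explosion and a continuity-compactness condition yield a unique solution of the optimality equation and an optimal policy. We show that both conclusions can fail, and we prove a replacement that covers processes which never stop jumping. A state-level pair is called riskless if some policy almost surely jumps forever and earns exactly that level. Under continuity-compactness, tail and recurrence conditions we obtain two exact criteria. First, the value function is the only solution tending to one at high levels if and only if it vanishes at all riskless pairs. Second, this uniqueness holds together with the optimality of every minimizer of the equation if and only if there is no riskless pair. In the latter case a stationary optimal policy exists and, under additional drift conditions, value iteration converges geometrically. Two examples give the counterexamples and an application to an investment system.

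Keywords: piecewise deterministic Markov decision processes, risk probability criterion, optimality equation, optimal policy, value iteration

Classification: 90C40, 60J25

## 1. INTRODUCTION

PDMDPs describe controlled systems that follow a deterministic flow between random jumps [5]. Their risk probability is the probability that the total discounted reward $Y$ does not exceed a level $\lambda$. Once the level is added to the state, the discount factor only rescales the level, so it no longer makes the dynamic programming operator a contraction. The closest work on this difficulty falls into three groups.

(i) *Discrete time.* The discounted problem was studied by White [18], and Wu and Lin [19] pointed out that a key lemma of [18] is incorrect. Ohtsubo and Toyonaga [11] gave sufficient conditions for existence and uniqueness with countably many states and bounded rewards. The criteria $P(Y\le\lambda)$ and $P(Y<\lambda)$ are compared in [12].

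(ii) *Continuous time with a target set.* Existence and uniqueness are proved in [9] for continuous-time Markov decision processes (CTMDPs) and in [17] for PDMDPs. Both papers assume that a target set is reached almost surely.

(iii) *Continuous time without a target set.* Huo, Cui and Wen [8, Theorem 3.10] state that non-explosion and a continuity-compactness condition suffice. A similar statement for semi-Markov processes appears in [16].

The proof in [8] uses $\lim_nP(S_n<\infty)=0$, where $S_n$ is the $n$th jump time (see the proof of Theorem 3.7(b) there). This says that the process makes only finitely many jumps altogether, which does not follow from non-explosion. Example 4.1 shows that both conclusions of the theorem fail. Our aim is to find out when they hold for a process that keeps jumping.

We work under a continuity-compactness condition and a tail condition on the rewards, and we look for solutions that tend to one at high levels. The obstruction turns out to be the set $\Gamma$ of riskless pairs. Compared with [8, 9, 17], the paper has four new features.

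(i) If the post-jump states are recurrent, the solution is unique if and only if the value function vanishes on $\Gamma$. Uniqueness and the optimality of all minimizers hold together if and only if $\Gamma=\emptyset$ (Theorem 3.11). With finite action sets and recurrence to finite or small sets, the data need only be Borel.

(ii) In that Borel setting, riskless pairs may be allowed, provided none is of a borderline type that we call critical. A single stationary policy is then optimal at all but countably many levels for each state (Theorem 3.12).

(iii) For bounded models, $\Gamma\ne\emptyset$ exactly when some policy jumps forever without any jump changing the reward obtainable along the flow. A related test gives existence and uniqueness for bounded models without recurrence (Theorem 3.13).

(iv) If $\Gamma=\emptyset$ and two drift inequalities hold, value iteration converges geometrically, also for unbounded rates and rewards (Theorem 3.15).

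Several ideas come from elsewhere. The closest in method is [14, Theorem 1]: for a weakly continuous Markov chain and a compact set, the invariance equation has a unique solution, and a power of its operator contracts, exactly when the set has no absorbing subset. Controlled chains are treated in [15]. Our function $H$ and the compact case of Lemma 3.10 follow these papers. Here the set of relevant pairs need not be compact, the kernel need not be continuous, and uniqueness can hold although an absorbing set exists. The alternative between a constant and an atomless discounted sum goes back to Grincevičius [7]; see also [2], and [1] for degeneracy in a Markovian environment. The martingale comparison is in the tradition of [6], the two kinds of continuity condition follow [13], and small sets and drift inequalities are taken from [10].

Section 2 presents the model, Section 3 contains the results and their proofs, and Section 4 gives the examples.

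## 2. THE CONTROL MODEL

We use the model of [8],
$$\{E,\ (A(x)\subseteq A,\ x\in E),\ q(dy|x,a),\ \phi(x,t),\ r(x,a),\ \alpha(x)\}.$$

(a) The state space $E$ and the action space $A$ are Borel spaces. The sets $A(x)$ are nonempty, and $K:=\{(x,a):a\in A(x)\}$ is Borel.

(b) $q$ is a conservative transition rate. We put $\tilde q(B|x,a):=q(B\setminus\{x\}|x,a)$ and $q_x(a):=\tilde q(E|x,a)<\infty$.

(c) $\phi$ is a Borel flow, with $\phi(x,0)=x$ and $\phi(x,t+s)=\phi(\phi(x,t),s)$.

(d) The reward rate $r$ and the discount factor $\alpha$ are nonnegative Borel functions.

An action is held until the next jump, so $q$ and $r$ are defined on all of $E\times A$. We take $q_{\phi(x,t)}(a)$, $r(\phi(x,t),a)$ and $\alpha(\phi(x,t))$ to be integrable in $t$ on bounded intervals. Define
$$d(x,t):=e^{-\int_0^t\alpha(\phi(x,s))ds},\qquad \rho(x,a,t):=\int_0^td(x,s)\,r(\phi(x,s),a)\,ds,$$
$$Q(dt,dy|x,a):=e^{-\int_0^tq_{\phi(x,s)}(a)ds}\,\tilde q(dy|\phi(x,t),a)\,dt,\qquad p(x,a):=e^{-\int_0^\infty q_{\phi(x,s)}(a)ds}.$$
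The reward earned if no jump ever occurs is $J(x,a):=\rho(x,a,\infty)$. It satisfies
$$J(x,a)=\rho(x,a,t)+d(x,t)J(\phi(x,t),a).\tag{1}$$

The process starts at time $S_0=0$ from a pair $Z_0=z=(x,\lambda)\in E\times\mathbb R$. At time $S_n$ the controller observes $Z_n=(X_n,\Lambda_n)$ and chooses $a_n\in A(X_n)$. With probability $p(X_n,a_n)$ there is no further jump. Otherwise the sojourn time $\theta_{n+1}=S_{n+1}-S_n$ and the next state $X_{n+1}$ are distributed according to the subprobability $Q(\cdot|X_n,a_n)$, and
$$\Lambda_{n+1}=\frac{\Lambda_n-\rho(X_n,a_n,\theta_{n+1})}{d(X_n,\theta_{n+1})}.$$
Let $N\le\infty$ be the number of jumps. For $n>N$ we put $S_n=\infty$ and $Z_n=\Delta$, a cemetery point at which all functions vanish.

**Definition 2.1.** A *policy* is a sequence of Borel maps that choose $a_n\in A(X_n)$ from the history $(Z_0,\theta_1,Z_1,\dots,\theta_n,Z_n)$. It is *stationary* if $a_n=f(Z_n)$ for a single map $f$. The two classes are denoted by $\Pi$ and $\Pi_s$.

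We write $P_z^\pi$ and $\mathbb E_z^\pi$ for the law and the expectation, and $\mathscr F_n$ for the $\sigma$-algebra of the $n$th history. On $[S_n,S_{n+1})$ the state is $\xi_s=\phi(X_n,s-S_n)$ and the action is $\pi_s=a_n$. Put
$$D_n:=e^{-\int_0^{S_n}\alpha(\xi_s)ds},\qquad Y_n:=\int_0^{S_n}e^{-\int_0^s\alpha(\xi_t)dt}r(\xi_s,\pi_s)\,ds,\qquad Y:=\lim_nY_n.$$
Then
$$\lambda=Y_n+D_n\Lambda_n\qquad\text{on }\{n\le N\}.\tag{2}$$

**Definition 2.2.** The *risk probability* is $U^\pi(z):=P_z^\pi(Y\le\lambda)$, and the *value function* is $U^*:=\inf_{\pi\in\Pi}U^\pi$. A policy $\pi$ is *optimal at* $z$ if $U^\pi(z)=U^*(z)$, and *optimal* if this holds for all $z$.

**Definition 2.3.** Let $T:=\{N=\infty,\ Y=\lambda\}$. A pair $z$ is *riskless* if $P_z^\pi(T)=1$ for some $\pi\in\Pi$. The set of riskless pairs is denoted by $\Gamma$.

**Remark 2.4.** Two elementary facts are used throughout.

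(P1) Given $\mathscr F_n$, on $\{n\le N\}$, the process after $S_n$ has law $P_{Z_n}^{\pi'}$ for a shifted policy $\pi'$. Its total reward $Y'$ satisfies $Y-\lambda=D_n(Y'-\Lambda_n)$.

(P2) The set of laws of $(Y,N)$ attainable from $(x,\lambda)$ does not depend on $\lambda$. Indeed, from the observed states and sojourn times a policy can recompute the levels and actions that another policy would produce from another initial level.

By (P2), $U^*(x,\cdot)$ is nondecreasing, and its left limit $U^-(x,\lambda):=U^*(x,\lambda-)$ satisfies
$$U^-(z)\le P_z^\pi(Y<\lambda)\quad\text{for all }\pi.\tag{3}$$
Hence $U^-(Z_n)\le1-P_z^\pi(T|\mathscr F_n)$, and Lévy's zero-one law gives
$$U^-(Z_n)\to0\quad\text{a.s. on }T.\tag{4}$$

## 3. MAIN RESULTS

As in [8], let $\mathcal U_m$ be the set of Borel functions $U:E\times\mathbb R\to[0,1]$ that vanish for $\lambda<0$. For a bounded or nonnegative Borel function $U$ define
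$$\widetilde M^aU(x,\lambda):=\int U\Big(y,\frac{\lambda-\rho(x,a,t)}{d(x,t)}\Big)Q(dt,dy|x,a),$$
$$M^aU(x,\lambda):=p(x,a)I_{\{J(x,a)\le\lambda\}}+\widetilde M^aU(x,\lambda),$$
$$MU:=\inf_{a\in A(x)}M^aU,\qquad LU:=\sup_{a\in A(x)}\widetilde M^aU.$$
For $f\in\Pi_s$, the operators $M^f$ and $\widetilde M^f$ use $a=f(x,\lambda)$. By (P1), $U^f=M^fU^f$. The *optimality equation* is $U=MU$, and $f$ is called *conserving* if $M^fU^*=U^*$. We abbreviate lower and upper semicontinuous to l.s.c. and u.s.c.

**Assumption 3.1.** Each $A(x)$ is compact, and one of the following alternatives, fixed from now on, holds.

(S) For all $U\in\mathcal U_m$ and $(x,\lambda)$, the function $a\mapsto M^aU(x,\lambda)$ is l.s.c. on $A(x)$.

(W) The functions $\phi,r,\alpha$ and the multifunction $A(\cdot)$ are continuous, the kernel $\tilde q$ is weakly continuous, and $p\equiv0$ on $K$.

**Remark 3.1.** Condition (S) is the property needed in [8, Lemma 3.3(b)]. It holds for arbitrary Borel data when the action sets are finite. Condition (W) has no counterpart in [8].

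We use two standard facts.

(F1) Let $v$ be a bounded Borel function of $(z,a)$ on a Borel set with nonempty compact $z$-sections, and let $v$ be l.s.c. in $a$. Then $\min_av$ is Borel and is attained by a Borel selector [4].

(F2) If l.s.c. functions $v_n$ on a compact set increase to $v$, then $\min v_n\uparrow\min v$.

**Lemma 3.2.** Let Assumption 3.1 hold, and let $U,V_0,V_1,\ldots\in\mathcal U_m$.

(a) Under (W), if $U$ is l.s.c. (u.s.c.), then so are $(z,a)\mapsto M^aU(z)$, $MU$ and $LU$.

(b) Under (S), or under (W) with $U$ l.s.c., we have $MU\in\mathcal U_m$ and $MU=M^fU$ for some $f\in\Pi_s$.

(c) For each $z$ and $\varepsilon>0$ there is a policy under which $M^{a_n}V_n(Z_n)\le MV_n(Z_n)+\varepsilon2^{-n-1}$ a.s. on $\{n\le N\}$, for all $n$.

*Proof.* (a) The functions $d$ and $\rho$ are jointly continuous. For continuous $h(t,y)$ with values in $[0,1]$, Fatou's lemma shows that $\int h\,dQ$ and $\int(1-h)\,dQ$ are l.s.c. on $K$. Their sum is one, so $Q$ is weakly continuous. Therefore $M^aU=\widetilde M^aU$ inherits the semicontinuity of $U$ [3, Proposition 7.31], and Berge's theorem gives the rest.

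(b) Apply (F1).

(c) Universally measurable $\varepsilon2^{-n-1}$-minimizers exist by [3, Proposition 7.50]. Successively for $n=0,1,\dots$, change the $n$th one on a null set for the law of $Z_n$ so that it becomes a Borel selector. □

The next lemma is essentially [8, Theorem 3.8], which is not affected by the error described in Section 1.

**Lemma 3.3.** Under Assumption 3.1, let $U_0^*:=I_{\{\lambda\ge0\}}$ and $U_{n+1}^*:=MU_n^*$. Then $U_n^*(z)=\inf_\pi P_z^\pi(Y_n\le\lambda)$ and $U_n^*\downarrow U^*$. The function $U^*$ is the largest solution of the optimality equation in $\mathcal U_m$. It is u.s.c., hence right-continuous, in $\lambda$, and it is jointly u.s.c. under (W).

*Proof.* By Lemma 3.2(a) and (b), each $U_n^*$ is Borel, and it is u.s.c. under (W). Conditioning successively on $\mathscr F_{n-1},\dots,\mathscr F_0$ gives $P_z^\pi(Y_n\le\lambda)\ge U_n^*(z)$. Lemma 3.2(c), with $V_j=U^*_{n-1-j}$ for $j<n$, gives a policy attaining this bound within $\varepsilon$.

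Since $\{Y_n\le\lambda\}\downarrow\{Y\le\lambda\}$, interchanging infima yields first $U_n^*\downarrow U^*$ and then $MU^*=\inf_nMU_n^*=U^*$. Any solution $U\in\mathcal U_m$ satisfies $U=M^nU\le U_n^*$. Finally, upper semicontinuity in $\lambda$ is preserved by each $M^a$, by Fatou's lemma, and by infima. □

If $p\equiv0$, then $U\equiv0$ solves the optimality equation. A boundary condition at high levels is therefore needed.

**Assumption 3.2.** There is a Borel function $w:E\to(0,\infty]$, finite and continuous in case (W), such that

(a) $\sup_{z,\pi}P_z^\pi(Y>kw(x))\to0$ as $k\to\infty$;

(b) for all $z$ and $\pi$, $\liminf_nD_nw(X_n)=0$ a.s. on $\{N=\infty\}$.

With the convention $\inf\emptyset=1$, put
$$\mathcal U_w:=\Big\{U\in\mathcal U_m:\ \lim_{k\to\infty}\inf\{U(x,\lambda):\lambda\ge kw(x)\}=1\Big\}.$$
By (a), this class contains $U^*$, $U^-$ and every $U^f$. From now on, fix $k>0$ for which the supremum in (a) is at most $1/2$, and let $\Sigma:=\{(x,\lambda):0\le\lambda\le kw(x)\}$. By (P1),
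$$P_z^\pi(T|\mathscr F_n)\le1/2\quad\text{on }\{Z_n\notin\Sigma\}.\tag{5}$$

**Remark 3.4.** Call the model *bounded* if $q_x(a)\le\bar q$, $\alpha\ge\alpha_0>0$ and $r\le B\alpha$ for some constants. Then $Y\le B$, $J\le B$ and $S_n\to\infty$, so Assumption 3.2 holds with $w\equiv1$. For unbounded models see Assumption 3.4.

**Lemma 3.5.** Let Assumptions 3.1 and 3.2 hold, and let $U\in\mathcal U_m$ and $V\in\mathcal U_w$.

(a) If $U\le MU$ and $V\ge MV$, then
$$U(z)-V(z)\le\sup_\pi\mathbb E_z^\pi\big[I_T\liminf_n(U-V)(Z_n)\big].$$

(b) If $U\le M^fU$ and $V\ge M^fV$, the same bound holds with $\pi=f$ in place of the supremum.

*Proof.* (a) Take $\pi$ from Lemma 3.2(c) with $V_n=V$. Since $\widetilde M^a(U-V)=M^aU-M^aV$, the sequence $(U-V)(Z_n)-\varepsilon2^{-n}$ is a bounded submartingale. Its limit $G$ satisfies $U(z)-V(z)\le\varepsilon+\mathbb E_z^\pi G$. It suffices to show that $G\le0$ a.s. outside $T$.

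If $N<\infty$, then $G=0$. If $N=\infty$ and $Y>\lambda$, then $\Lambda_n<0$ eventually, so again $G=0$. If $N=\infty$ and $Y<\lambda$, then (2) gives
$$\frac{\Lambda_n}{w(X_n)}\ge\frac{\lambda-Y}{D_nw(X_n)}.$$
The right side is unbounded by Assumption 3.2(b). Thus $\limsup_nV(Z_n)=1$ and $G\le0$.

(b) Use the same argument with $\pi=f$ and $\varepsilon=0$. □

**Theorem 3.6.** Let Assumptions 3.1 and 3.2 hold.

(a) The optimality equation has a least solution $U_*$ in $\mathcal U_w$. It satisfies $U^-\le U_*\le U^*$ and vanishes on $\Gamma$. In particular, $U^*$ is the only solution in $\mathcal U_w$ that is right-continuous in $\lambda$. Under (W), $U_*=U^-$ and this function is l.s.c.

(b) The number $\tau:=\sup_{z,\pi}P_z^\pi(T)$ is $0$ or $1$. If $\tau=0$, then $U^*$ is the only solution in $\mathcal U_w$, conserving policies exist, and all of them are optimal.

*Proof.* (a) For $\lambda'<\lambda$ and $a\in A(x)$ we have $U^*(x,\lambda')\le M^aU^*(x,\lambda')\le M^aU^-(x,\lambda)$. Hence $U^-\le MU^-$. By Lemma 3.5(a) and (4),
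$$U^-\le V\quad\text{whenever }V\in\mathcal U_w\text{ and }V\ge MV.\tag{6}$$

Under (S), the functions $M^nU^-$ increase to a limit $U_*\in\mathcal U_w$. It is a solution by (F2), and it is the least one by (6). Starting from (3), induction and (P1) give $M^nU^-(z)\le P_z^\pi(\{Y\le\lambda\}\setminus T)$ for all $\pi$. So $U_*=0$ on $\Gamma$.

Under (W), let $V$ be the largest l.s.c. minorant of $U^*$. Then $V\le U^-$, and $V\in\mathcal U_w$ because $w$ is continuous. The function $MV$ is l.s.c. and at most $U^*$, so $MV\le V$. Now (6) gives $V=U^-$, and hence $U^-=MU^-$. This solution is the least one by (6), and it vanishes on $\Gamma$ by (3).

(b) By (P1), $P_z^\pi(T|\mathscr F_n)\le\tau$. The left side tends to $I_T$, so $\tau<1$ forces $\tau=0$. In that case Lemma 3.5(a) gives $U^*=U_*$. A conserving policy exists by (a) and Lemma 3.2(b). For any conserving $f$, Lemma 3.5(b) gives $U^f\le U^*$. □

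**Remark 3.7.** Assume (S). If $N<\infty$ a.s. under every policy, we may take $w\equiv\infty$. Then $\mathcal U_w=\mathcal U_m$, and Theorem 3.6(b) gives the conclusion of [8, Theorem 3.10]. Conversely, $\lim_nM^n0$ is a solution in $\mathcal U_m$ that is at most $P_z^\pi(N<\infty)$ for every $\pi$. So if $U^*(x,\lambda)\to1$ as $\lambda\to\infty$ for each $x$, then by (P2) uniqueness in $\mathcal U_m$ holds *only* when every policy stops jumping almost surely.

The number $\tau$ involves all limiting behaviours of all policies, and Example 4.1(ii) has $\tau=1$ although $\Gamma=\emptyset$. Recurrence excludes this. Call a Borel set $C\subseteq E$ *small* if there are $\epsilon>0$ and a probability $\nu$ on $E$ such that, for all $x\in C$ and $a\in A(x)$,
$$Q(dt,dy|x,a)\ge\mu_{x,a}(dt)\,\nu(dy)$$
for some measure $\mu_{x,a}$ of mass $\epsilon$.

**Assumption 3.3.** There are sets $C_1,C_2,\ldots\subseteq E$ such that, for all $z$ and $\pi$, a.s. on $\{N=\infty\}$ the sequence $(X_n)$ visits some $C_i$ infinitely often. Moreover, according to the alternative in Assumption 3.1:

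(S′) Each $C_i$ is finite or small, and $w$ is finite. For each $x$, the function $(\lambda,a)\mapsto\widetilde M^aU(x,\lambda)$ is u.s.c. whenever $U\in\mathcal U_m$ is u.s.c. in the level.

(W′) Each $C_i$ is compact.

**Remark 3.8.** For finite action sets, the semicontinuity in (S′) follows from Fatou's lemma. No irreducibility or positive recurrence is required.

Call a function in $\mathcal U_m$ *regular* if it is u.s.c. in $\lambda$ in case (S′), and jointly u.s.c. in case (W′). Call a Borel subset of $E\times\mathbb R$ *regular* if it has closed $x$-sections in case (S′), and is closed in case (W′). By Lemma 3.3, $U^*$ is regular. By (S′) or Lemma 3.2(a), together with (F1), the operator $L$ preserves regularity and its supremum is attained by a Borel selector.

Define
$$H_0:=I_\Sigma,\qquad H_{n+1}:=I_\Sigma\,LH_n,\qquad H:=\lim_nH_n.$$
The sequence decreases, and all these functions are regular. Induction gives
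$$P_z^\pi(Z_0,\dots,Z_n\in\Sigma)\le H_n(z).\tag{7}$$
By (F1) and (F2) there is $g\in\Pi_s$ with $H=I_\Sigma LH=I_\Sigma\widetilde M^gH$.

**Lemma 3.9.** Let Assumptions 3.1–3.3 hold.

(a) $\Gamma=\{H=1\}$. For $z\in\Gamma$, $P_z^g$-a.s. the event $T$ occurs and $Z_n\in\Gamma$ for all $n$.

(b) For all $z$ and $\pi$, $H(Z_n)\to1$ a.s. on $T$.

*Proof.* (a) If $H(z)=1$, then $\widetilde M^gH(z)=1$. Under $g$, therefore, $N=\infty$ and every $Z_n$ lies in $\{H=1\}\subseteq\Sigma$. By (2), $0\le\lambda-Y_n\le kD_nw(X_n)$, so $Y=\lambda$ by Assumption 3.2(b). Conversely, if $P_z^\pi(T)=1$, then a.s. every $Z_n$ lies in $\Sigma$ by (5). Hence $H(z)=1$ by (7).

(b) By (5) and Lévy's law, a.s. on $T$ one of the events $T_m:=\{Z_n\in\Sigma\text{ for all }n\ge m\}$ occurs. For $n\ge m$, (7) gives $H(Z_n)\ge P_z^\pi(T_m|\mathscr F_n)$, which tends to one a.s. on $T_m$. □

**Lemma 3.10.** Let Assumptions 3.1–3.3 hold. Let $F_1\supseteq F_2\supseteq\cdots$ be regular sets with $\Gamma\cap\bigcap_jF_j=\emptyset$, and put $B_j:=F_j\cap\{H_j\ge1-2^{-j}\}$.

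(a) For each $i$ there are $j=j(i)$ and $\eta\in(0,1)$ such that $LI_{B_j}\le1-\eta$ on $B_j\cap(C_i\times\mathbb R)$.

(b) For all $z$ and $\pi$, a.s. on $T$ there is $j$ such that $Z_n\notin F_j$ for infinitely many $n$.

*Proof.* (a) The $B_j$ are decreasing regular subsets of $\Sigma$, and their intersection is empty by Lemma 3.9(a). In case (W′), or if $C_i$ is finite, the sets $B_j\cap(C_i\times\mathbb R)$ are compact. One of them is then empty, and there is nothing more to prove.

Let $C_i$ be small, and put $b_j(\lambda):=\nu\{y:(y,\lambda)\in B_j\}$. These functions are u.s.c. by Fatou's lemma, and they decrease to zero. They vanish for $\lambda<0$, and $b_1(\lambda)\le\nu\{kw\ge\lambda\}\to0$ as $\lambda\to\infty$. Thus the sets $\{b_j\ge1/2\}$ are compact with empty intersection, so $b_j<1/2$ on all of $\mathbb R$ for some $j$. For $x\in C_i$ and $a\in A(x)$ it follows that
$$1-\widetilde M^aI_{B_j}(x,\lambda)\ge\int\Big[1-b_j\Big(\frac{\lambda-\rho(x,a,t)}{d(x,t)}\Big)\Big]\mu_{x,a}(dt)\ge\frac\epsilon2.$$

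(b) Fix $i$, and consider the event that $X_n\in C_i$ infinitely often and $Z_n\in B_{j(i)}$ for all large $n$. On this event, $\sum_nP_z^\pi(Z_{n+1}\notin B_{j(i)}|\mathscr F_n)=\infty$ by (a). The conditional Borel–Cantelli lemma shows that the event is null.

By Assumption 3.3, a.s. on $T$ there is therefore $j$ with $Z_n\notin B_j$ infinitely often. Since $H_j(Z_n)\ge H(Z_n)\to1$ on $T$, it follows that $Z_n\notin F_j$ infinitely often. □

We can now prove the main theorem.

**Theorem 3.11.** Let Assumptions 3.1–3.3 hold.

(a) $U^*$ is the only solution of $U=MU$ in $\mathcal U_w$ if and only if $U^*=0$ on $\Gamma$.

(b) The following statements are equivalent, and they imply that a stationary optimal policy exists.

- (i) There is no riskless pair.
- (ii) $P_z^\pi(T)=0$ for all $z$ and $\pi$.
- (iii) For every $f\in\Pi_s$, $U^f$ is the only solution of $U=M^fU$ in $\mathcal U_w$.
- (iv) $U^*$ is the only solution of $U=MU$ in $\mathcal U_w$, and every conserving policy is optimal.

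(c) In case (S′), two solutions in $\mathcal U_w$ that agree on $\Gamma$ agree everywhere. In case (W′), the solution in $\mathcal U_w$ is unique if and only if $U^*$ is continuous.

*Proof.* (a) Uniqueness gives $U^*=U_*$, which vanishes on $\Gamma$. Conversely, let $U^*=0$ on $\Gamma$. For each $\delta>0$, Lemma 3.10(b) applies with all $F_j$ equal to $\{U^*\ge\delta\}$. Hence $\liminf_nU^*(Z_n)=0$ a.s. on $T$, under every policy. Lemma 3.5(a) now gives $U^*\le U_*$.

(b) For (i)⇒(ii), apply Lemma 3.10(b) with $F_j=E\times\mathbb R$. Statement (ii) implies (iii) by Lemma 3.5(b). It implies (iv) and the existence of a stationary optimal policy by Theorem 3.6(b).

For (iii)⇒(i), note that $z\mapsto P_z^g(T)$ is invariant under $\widetilde M^g$. Thus $V(z):=U^g(z)-P_z^g(T)$ solves $V=M^gV$. It belongs to $\mathcal U_w$ because $V(z)\ge P_z^g(Y<\lambda)$. On $\Gamma$ we have $V=0$ and $U^g=1$, so (iii) forces $\Gamma=\emptyset$.

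For (iv)⇒(i), uniqueness gives $U^*=U_*$. Hence $U^*=0$ on $\Gamma$, and a conserving $f$ exists by Theorem 3.6(a) and Lemma 3.2(b). Redefine $f$ to equal $g$ on $\Gamma$. By Lemma 3.9(a), $M^gU^*=0$ on $\Gamma$, so $f$ is still conserving. But $U^f=1$ on $\Gamma$, so $f$ can be optimal only if $\Gamma=\emptyset$.

(c) In case (S′), let $U$ and $V$ be two such solutions, and let $\delta>0$. Both lie between $U^-$ and $U^*$. Each $x$-section of $\{U-V\ge\delta\}$ thus consists of levels at which $U^*(x,\cdot)$ jumps by at least $\delta$, and is finite. So this set is regular and disjoint from $\Gamma$. Lemmas 3.10(b) and 3.5(a) give $U\le V+\delta$, and symmetry gives $U=V$.

In case (W′), the claim follows because $U^*$ is u.s.c. and $U_*=U^-$ is l.s.c. □

When riskless pairs exist, a conserving policy has to be chosen with care. Call $(x,\lambda)\in\Gamma$ *critical* if $U^*(x,\lambda)=0<U^*(x,\lambda')$ for all $\lambda'>\lambda$.

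**Theorem 3.12.** Let Assumptions 3.1–3.3 hold in case (S′), and suppose that no riskless pair is critical. Then there is a conserving $f^*\in\Pi_s$ that is optimal at every $z$ with $U_*(z)=U^*(z)$. In particular, for each $x$ it is optimal at all but countably many levels, and it is optimal everywhere if $U^*=0$ on $\Gamma$.

*Proof.* Put $\ell(x):=\sup\{\lambda:U^*(x,\lambda)=0\}$ and $O:=\{(x,\lambda):\lambda<\ell(x)\}$. The function $\ell$ is Borel, and $0\le\ell\le kw$.

*Construction of $f^*$.* The function $\sup_nM^aU^*(x,\ell(x)-1/n)$ is l.s.c. in $a$, and its minimum over $A(x)$ is zero by (F2). Let $g_0(x)$ be a Borel minimizer. Then $M^{g_0}U^*=0$ on $O$.

Start from $(x,\lambda)\in O$ and use $g_0$. The last identity, applied at a level in $(\lambda,\ell(x))$, shows that a.s. either $N=0$ and $Y>\lambda$, or $Z_1\in O$. By induction, $Z_n\in O$ for all $n\le N$, and $Y>\lambda$ on $\{N<\infty\}$. On $\{N=\infty\}$, (2) gives $\lambda-Y_n\le kD_nw(X_n)$, so $Y\ge\lambda$. Since $g_0$ ignores the level, the law of $Y$ does not depend on $\lambda$. Therefore $Y\ge\ell(x)>\lambda$ a.s.

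Let $f^*$ equal $g_0$ on $O$ and any conserving policy elsewhere. Then $f^*$ is conserving, and $U^{f^*}=0$ on $O$.

*Optimality.* Put
$$u(x):=U^*(x,\ell(x))\,I_\Gamma(x,\ell(x)),\qquad F_j:=\{(x,\lambda):\lambda\ge\ell(x),\ u(x)\le1/j\}.$$
These sets are regular and decreasing. By (3), a riskless pair has $\lambda\le\ell(x)$. Any point of $\Gamma\cap\bigcap_jF_j$ would thus be critical, so this set is empty.

The function $G:=U^*-U_*\ge0$ satisfies $G\ge M^{f^*}U^*-M^{f^*}U_*=\widetilde M^{f^*}G$. Let $G(z)=0$. Then $G(Z_n)=0$ for all $n$, $P_z^{f^*}$-a.s.

Almost surely on $T$ we have $\Lambda_n\ge\ell(X_n)$ for all $n$, because $U^{f^*}=0$ on $O$. If $u(X_n)>0$, then $G(X_n,\ell(X_n))=u(X_n)>0$. This forces $\Lambda_n>\ell(X_n)$, and so $u(X_n)\le U^-(Z_n)$. By (4), $u(X_n)\to0$ on $T$. Hence, a.s. on $T$, each $F_j$ contains $Z_n$ for all large $n$.

Lemma 3.10(b) gives $P_z^{f^*}(T)=0$, and Lemma 3.5(b) gives $U^{f^*}(z)\le U^*(z)$. Finally, $G(x,\cdot)$ vanishes at every continuity point of $U^*(x,\cdot)$, and $G\equiv0$ if $U^*=0$ on $\Gamma$. □

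The randomness of the sojourn times makes riskless pairs easy to detect. Let
$$\delta_{n+1}:=J(X_{n+1},a_{n+1})-J(\phi(X_n,\theta_{n+1}),a_n)$$
be the change of $J$ across a jump, whenever both terms are finite.

**Theorem 3.13.** Let Assumption 3.2 hold with $w$ finite.

(a) Suppose that $d(x,t)w(y)$ has $Q(\cdot|x,a)$-essential infimum zero for each $(x,a)\in K$ with $p(x,a)=0$. If $P_z^\pi(T)=1$, then a.s. $\Lambda_n=J(X_n,a_n)$ and $\delta_{n+1}=0$ for all $n$.

(b) Suppose that $J/w$ is bounded on $K$. If, under some $P_z^\pi$, a.s. $N=\infty$ and all $\delta_n$ vanish, then $\Gamma\ne\emptyset$.

(c) In a bounded model, $\delta_n\to0$ a.s. on $T$, for all $z$ and $\pi$.

*Proof.* (a) By (5), $Z_1\in\Sigma$ a.s. Hence $p(x,a_0)=0$ and
$$0\le\lambda-\rho(x,a_0,t)\le k\,d(x,t)w(y)\quad\text{for }Q(\cdot|x,a_0)\text{-a.e. }(t,y).$$
The first jump time is unbounded, since the rate is locally integrable. So the left inequality gives $\lambda\ge J(x,a_0)$, while the right one gives $\lambda\le J(x,a_0)$. By (P1), $\Lambda_n=J(X_n,a_n)$ for all $n$. By (1), $\Lambda_{n+1}=J(\phi(X_n,\theta_{n+1}),a_n)$, and so $\delta_{n+1}=0$.

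(b) By (1) and induction, $J(x,a_0)=Y_n+D_nJ(X_n,a_n)$. Assumption 3.2(b) gives $Y=J(x,a_0)$ a.s. By (P2), $(x,J(x,a_0))\in\Gamma$.

(c) Put $e_n:=\Lambda_n-J(X_n,a_n)$ and
$$e_n':=\frac{e_n}{d(X_n,\theta_{n+1})}=\Lambda_{n+1}-J(\phi(X_n,\theta_{n+1}),a_n).$$
On $T$ all levels lie in $[0,B]$, so $|e_n|\le|e_n'|\le B$.

Fix $\varepsilon>0$ and $s>0$ with $\varepsilon e^{\alpha_0s}>B$. On $\{n\le N,\ e_n\ne0\}$, let $t_n$ be the first $t$ with $|e_n|\ge\varepsilon d(X_n,t)$. There,
$$P_z^\pi(\theta_{n+1}\ge t_n+s\,|\,\mathscr F_n)\ge e^{-\bar qs}P_z^\pi(\theta_{n+1}\ge t_n\,|\,\mathscr F_n).$$
By the conditional Borel–Cantelli lemma, if $\theta_{n+1}\ge t_n$ infinitely often, then a.s. $\theta_{n+1}\ge t_n+s$ for some $n$. On $T$ this would give $|e_n'|>B$, which is impossible. Hence $e_n'\to0$ a.s. on $T$, and $\delta_{n+1}=e_n'-e_{n+1}\to0$. □

**Remark 3.14.** For a bounded model, both (a) and (b) apply with $w\equiv1$. In a bounded CTMDP we have $J=r/\alpha$. Under Assumptions 3.1 and 3.3, the statements of Theorem 3.11(b) then fail exactly when some policy, from some state, a.s. jumps forever and keeps $r/\alpha$ constant.

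Part (c) needs no recurrence. In a bounded model satisfying Assumption 3.1, we have $\tau=0$ as soon as $\delta_n\not\to0$ a.s. on $\{N=\infty\}$ under every policy, and Theorem 3.6(b) applies.

We do not settle the existence of optimal policies when critical pairs are present, nor in case (W′) when $\Gamma\ne\emptyset$.

We turn to the speed of value iteration.

**Assumption 3.4.** There are a finite Borel function $W\ge1$, a finite Borel function $w>0$ (continuous in case (W)), a set $C$, and constants $\beta\in(0,1)$ and $b\ge0$ with the following properties. Condition (S′) or (W′) holds with all $C_i=C$, and for $(x,a)\in K$, with $0\cdot\infty=0$,
$$\int W(y)\,Q(dt,dy|x,a)\le\beta W(x)+bI_C(x),\tag{8}$$
$$p(x,a)J(x,a)+\int\big[\rho(x,a,t)W(y)+d(x,t)w(y)\big]Q(dt,dy|x,a)\le\beta w(x).\tag{9}$$

Put $\psi(x,\lambda):=\min\{W(x),w(x)/\lambda\}$ for $\lambda\ge0$, where $w/0=\infty$, and $\psi(x,\lambda):=0$ for $\lambda<0$.

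**Theorem 3.15.** Assumptions 3.1 and 3.4 imply Assumptions 3.2 and 3.3. Under them, $\Gamma=\emptyset$ if and only if there are $c<\infty$ and $\kappa\in(0,1)$ such that
$$\mathbb E_z^\pi\psi(Z_n)\le c\kappa^n\psi(z)\quad\text{for all }z,\pi,n.\tag{10}$$
In that case the following hold.

(a) $0\le U_n^*-U^*\le c\kappa^n\psi$.

(b) If $f\in\Pi_s$ satisfies $M^fU_n^*\le U_n^*$, then $U^f\le U_n^*$.

(c) If $U_n^*-U_{n+1}^*\le\varepsilon\psi$, then $U_n^*-U^*\le c\varepsilon\psi/(1-\kappa)$.

*Proof.* Iterating (9) and using $W\ge1$ gives
$$\mathbb E_z^\pi Y\le w(x),\qquad \mathbb E_z^\pi\big[D_nw(X_n)I_{\{n\le N\}}\big]\le\beta^nw(x).$$
This proves Assumption 3.2, and we may take $k=2$. By (8), $P_z^\pi(n\le N,\ X_0,\dots,X_{n-1}\notin C)\le\beta^nW(x)$. Together with (P1), this proves Assumption 3.3.

A riskless pair has $0\le\lambda\le w(x)$, so $\psi\ge1$ on $\Gamma$. By Lemma 3.9(a), (10) forces $\Gamma=\emptyset$. Assume from now on that $\Gamma=\emptyset$.

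*Step 1: a drift inequality for $\psi$.* Let $C^*:=\{(x,\lambda):x\in C,\ 0\le\lambda\le w(x)\}$. By (2),
$$\lambda\psi(Z_1)\le Y_1W(X_1)+D_1w(X_1)\quad\text{on }\{N\ge1\}.$$
For $\lambda\ge0$, (8) and (9) therefore give $\widetilde M^a\psi\le\min\{\beta W+bI_C,\ \beta w/\lambda\}$. Since $\psi=w/\lambda$ when $\lambda>w$, we obtain on all of $E\times\mathbb R$
$$\widetilde M^a\psi\le\beta\psi+bI_{C^*}.\tag{11}$$
Thus $\psi(Z_n)$, stopped on entering $C^*$, is a supermartingale. As $\psi\ge1$ on $C^*$, the probability of ever visiting $C^*$ from $z$ is at most $\psi(z)$. Outside $\Sigma$ this is at most $1/2$.

*Step 2: the number of visits to $C^*$.* Take $j$ and $\eta$ from Lemma 3.10(a), with all $F_j=E\times\mathbb R$. Off $B_j$ we have $H_{j+1}\le H_j<1-2^{-j}$. Everywhere we have $H_j\le1-2^{-j}+2^{-j}I_{B_j}$. Hence $H_{j+1}\le1-\eta2^{-j}$ on $C\times\mathbb R$.

By (7), from any point of $C^*$ and under any policy, the process leaves $\Sigma$ within $j+1$ steps with probability at least $\eta2^{-j}$. By Step 1, it then never returns to $C^*$ with conditional probability at least $1/2$. The expected number of visits to $C^*$ is therefore at most $c_1:=(j+1)2^{j+1}/\eta$ from a point of $C^*$, and at most $c_1\psi(z)$ from a general $z$.

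*Step 3: proof of (10).* Summing (11) along the process yields
$$\sum_{n\ge0}\mathbb E_z^\pi\psi(Z_n)\le c\psi(z),\qquad c:=\frac{1+bc_1}{1-\beta}.$$
Put $s_n:=\sum_{m\ge n}\mathbb E_z^\pi\psi(Z_m)$. By (P1), $s_n\le c\,\mathbb E_z^\pi\psi(Z_n)=c(s_n-s_{n+1})$. So $s_{n+1}\le\kappa s_n$ with $\kappa:=1-1/c$, which proves (10).

*Step 4: the error bounds.* Let $f^*$ be a conserving optimal policy, which exists by Theorem 3.11(b). Markov's inequality gives $P_z^\pi(Y>\lambda)\le\psi(z)$ for $\lambda\ge0$. By Lemma 3.3 and (P1),
$$U_n^*(z)-U^*(z)\le P_z^{f^*}(Y_n\le\lambda<Y)\le\mathbb E_z^{f^*}\psi(Z_n),$$
which proves (a). Part (b) is Lemma 3.5(b) with $U=U^f$ and $V=U_n^*$, since $T$ is null. For (c), the function $G:=U_n^*-U^*$ satisfies $G\le c\psi$ and $G\le\varepsilon\psi+\widetilde M^{f^*}G$. Iterate this inequality and apply (10). □

Under Assumptions 3.1 and 3.4 with $\Gamma=\emptyset$, Theorem 3.15 justifies the following procedure.

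**The value iteration algorithm:**

Step 1: Choose $\varepsilon>0$, and set $n=0$ and $U_0^*=I_{\{\lambda\ge0\}}$.

Step 2: Compute $U_{n+1}^*=MU_n^*$.

Step 3: Stop if $U_n^*-U_{n+1}^*\le\varepsilon\psi$. Otherwise increase $n$ by one and return to Step 2.

The algorithm stops after $O(\log(1/\varepsilon))$ iterations, with error at most $c\varepsilon\psi/(1-\kappa)$. In case (S), a Borel minimizer in the last iteration is a stationary policy whose risk probability obeys the same error bound.

## 4. EXAMPLES

The first example refutes [8, Theorem 3.10] and shows that two restrictions in our theorems are needed. The second applies the results to an unbounded model.

**Example 4.1.** (Waiting for a better gamble) Let $E=\{1,2,\dots\}\cup\{u,u',v,v'\}$ be discrete, $\phi(x,t)=x$ and $\alpha\equiv1$, and let every jump rate be one. There are two actions, *stop* and *wait*. Under both actions:

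- the states $u$ and $u'$ lead to each other and have reward rates $2$ and $3$;
- the states $v$ and $v'$ lead to each other and have reward rates $0$ and $1/2$;
- each integer state has reward rate $1$.

Stopping at $n$ leads to $u$ with probability $s_n:=\frac12-2^{-n}$, and to $v$ otherwise. From an integer state, $Y>1$ if and only if $u$ is reached.

We consider two rules for waiting. In both, the action set is finite and the rates are bounded, so the assumptions of [8] hold. Our conditions (S) and (W) and Assumption 3.2 hold too. Since $p\equiv0$, the function $U\equiv0$ is a second solution in $\mathcal U_m$, contrary to [8, Theorem 3.10(a)].

(i) Waiting at $1$ leads to $2$. Waiting at $n\ge2$ leads to $n+1$ or to $1$, with probability $1/2$ each.

If a policy stops at $n$ with probability $\gamma_n$, it reaches $u$ with probability $\sum_n\gamma_ns_n<1/2$. Waiting until $n$ is visited and then stopping gives $s_n$. Hence $U^*(m,1)=1/2$ for every integer state $m$, and **no policy attains this value**, contrary to [8, Theorem 3.10(b)].

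Assumption 3.3 holds with $C_1=\{1,u,v\}$. Waiting forever earns exactly $1$, so Theorem 3.13(a) gives $\Gamma=\{(m,1):m\ge1\}$. By Theorem 3.11(a), uniqueness fails even in $\mathcal U_w$. No pair is critical, so exceptional levels do occur in Theorem 3.12.

(ii) Waiting at $n$ leads to $n+1$ with probability $1-2^{-n}$, and to $v$ otherwise.

Now every jump changes $J=r$ with positive probability, so $\Gamma=\emptyset$. Starting from $1$ and stopping at $n$, one reaches $u$ with probability $\sigma_n:=s_n\prod_{i=1}^{n-1}(1-2^{-i})$. Since
$$(1-2^{-n})s_{n+1}-s_n=2^{-2n-1},$$
these numbers increase strictly to $\sigma:=\frac12\prod_{i\ge1}(1-2^{-i})>0$.

The sojourn times are independent of the jump destinations, so a policy can use them only to randomize the state at which it stops. Every policy therefore reaches $u$ with probability less than $\sigma$, and $U^*(1,1)=1-\sigma$ is not attained. By (3), waiting forever shows that $U_*(1,1)=U^-(1,1)\le1-2\sigma$. Thus recurrence cannot be omitted from Theorem 3.11(a) or (b).

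**Example 4.2.** (An investment system) We take the dynamics of [8, Example 4.1], with loans at most $1/2$ so that the rates stay positive along the flow. Let $E=[0,\infty)$ and $A=[0,1/2]$, let the sets $A(x)$ be finite, and put
$$\phi(x,t)=xe^{-t},\qquad\tilde q(dy|x,a)=e^{-y/(x-a+1)}\,dy.$$
Let $r$ and $\alpha$ be any Borel functions with
$$0<\alpha_0\le\alpha\le\alpha_1,\qquad0\le r(x,a)\le c_0(1+x),\qquad\lim_{x\to\infty}\inf_{a\in A}r(x,a)=\infty.$$
Here $(x+1)/2\le q_x(a)\le x+1$. So $N=\infty$ a.s., and the argument of [8] does not apply.

We verify Assumption 3.4 with $W(x)=1+\sqrt x$ and $C=[0,361]$. The set $C$ is small, because $Q(dt,dy|x,a)\ge e^{-362t}e^{-2y}\,dt\,dy$ for $x\in C$. Given $\theta_1$, the state $X_1$ is exponential with mean at most $x+1$, so $\mathbb E[\sqrt{X_1}\,|\,\theta_1]\le0.9\sqrt{x+1}$. Therefore
$$\mathbb E[W(X_1)|\theta_1]\le1.9+0.9\sqrt x\le0.95\,W(x)+I_C(x),$$
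which gives (8).

Since $r(x,a)\le2c_0q_x(a)$, we have $\mathbb EY_1\le2c_0$, and hence $\mathbb E[Y_1W(X_1)]\le4c_0W(x)$. The jump rate along the flow is at most $x+1$. With $w_0(x):=7/\alpha_0+\sqrt x$, this gives
$$\frac{\mathbb E[D_1w_0(X_1)]}{w_0(x)}\le\frac{x+1}{x+1+\alpha_0}\cdot\frac{7/\alpha_0+0.9\sqrt{x+1}}{7/\alpha_0+\sqrt x}.$$
For $x\le5$, the right side is at most $(1+\alpha_0/7)/(1+\alpha_0/6)<1$. For $x\ge5$, it is continuous, is less than one, and tends to $0.9$. Its supremum $\beta_0$ is thus less than one. A sufficiently large multiple $w$ of $w_0$ satisfies (9) with $\beta=\max\{0.95,(1+\beta_0)/2\}$.

It remains to show that $\Gamma=\emptyset$. Each $Q(\cdot|x,a)$ is equivalent to Lebesgue measure, so Theorem 3.13(a) applies. A riskless pair would give $(x,a)\in K$ such that
$$J(xe^{-t},a)\in\{J(y,a'):a'\in A(y)\}\quad\text{for almost all }(t,y).$$
This is impossible, because $J$ is finite while
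$$\inf_{a'}J(y,a')\ge e^{-\alpha_1}\inf\{r(y',a'):y'\ge y/e,\ a'\in A\}\to\infty\quad\text{as }y\to\infty.$$

By Theorems 3.11 and 3.15, $U^*$ is the only solution in $\mathcal U_w$, a stationary optimal policy exists, every conserving policy is optimal, and
$$0\le U_n^*(x,\lambda)-U^*(x,\lambda)\le c\kappa^n(1+\sqrt x)\quad\text{for all }x,\lambda,n.$$
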